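# On how long an interval is the empirical characteristic function uniformly consistent if only one random number is drawn?

Claude

*Autonomous unpublished manuscript*

### Introduction, results, and discussion

Let $F$ be a distribution function on the real line, with quantile function $Q$ and characteristic function $C(t)=\int_0^1e^{itQ(u)}du$. For variables $X_{n1},\dots,X_{nn}$, each distributed according to $F$, put

$$C_n(t)=\frac1n\sum_{j=1}^ne^{itX_{nj}},\qquad \Delta_n(T)=\sup_{|t|\le T}|C_n(t)-C(t)|.$$

For independent observations, CSÖRGŐ and TOTIK [5] proved that $\Delta_n(T_n)\to0$ almost surely when $\log T_n=o(n)$, and that no longer interval will do if $C$ vanishes at infinity. Their negative result is Diophantine in nature. Their positive result comes from Bernstein's inequality, and so appears to need all $n$ independent variables. We show that for a class of distributions that includes the normal, exponential and Cauchy laws, a single random number produces the same exponentially long interval.

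Let $u_{n1},\dots,u_{nn}$ be non-random points of $\mathbf R/\mathbf Z$, let $U$ be uniformly distributed, and, with braces denoting the fractional part, let

$$X_{nj}=Q(\{U+u_{nj}\}),\qquad j=1,\dots,n.$$

Call the design $(u_{nj})$ *regular* if there is a $c_0>0$ such that, for all large $n$, the points are at least $c_0/n$ apart and the proportion of them in any arc differs from its length by at most $n^{-c_0}$. Call it *sequential* if $u_{nj}=u_j$ does not depend on $n$. Systematic sampling, $u_{nj}=j/n$, is regular. Regular sequential designs include the van der Corput sequence and $u_j=j\vartheta$ for any irrational $\vartheta$ with bounded partial quotients. The random shift is the one that CRANLEY and PATTERSON [4] introduced in numerical integration. For $u_j=j\vartheta$ the observations form a stationary sequence whose first term determines all the others.

Call $F$ *admissible* if $Q$ is real analytic on $(0,1)$ and either $Q(u)$ or $-Q(1-u)$ has the following two properties.

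(A) It extends holomorphically to a sector $0<|z|<\varepsilon_0$, $|\arg z|<\theta$, with $5\pi/6<\theta<\pi$, and is $O(|z|^{-\kappa})$ there for some $\kappa>0$.

(B) The modulus of one of its derivatives varies regularly at $0+$ with an index less than $-1$.

The explicit formulae for $Q$ show that the exponential, logistic, Gumbel, Weibull, Pareto and Cauchy distributions are admissible. So is the normal distribution. Indeed, $w=Q(z)^2/2$ satisfies $\log(1/z)=w+\frac12\log(4\pi w)+O(1/w)$, which can be inverted for large $\operatorname{Re}w$, and $|Q''(y)|\sim y^{-2}(2\log(1/y))^{-1/2}$.

**Theorem 1.** *Let $F$ be admissible and the design regular. For every $\varepsilon>0$ there is a $\gamma>0$ such that, for all large $n$,*

$$P\{\Delta_n(e^{\gamma n})>\varepsilon\}\le(\log n)^{-2}.\tag{1}$$

*If $(\log T_n)/n\to0$, then $\Delta_n(T_n)\to0$ in probability, and almost surely when the design is sequential.*

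**Theorem 2.** *If $C$ vanishes at infinity, as it does for admissible $F$, and $\limsup(\log T_n)/n>0$, then there are an $\varepsilon>0$ and infinitely many $n$ such that $\Delta_n(T_n)\ge\varepsilon$ for all values of the observations.*

Thus $\log T_n=o(n)$ is necessary and sufficient for these samples, exactly as for independent ones. Theorem 2 is a standard power sum estimate (see MONTGOMERY [11], Chapter 5), included only to complete the picture. The new result is Theorem 1. For $Q(u)=\log u$ it concerns the partial sums of the Hurwitz zeta function.

**Theorem 3.** *For every $\varepsilon>0$ there is a $\gamma>0$ such that, for almost every $\alpha\in(0,1)$ and all $n\ge n_0(\alpha,\varepsilon)$,*

$$\left|\sum_{j=0}^{n-1}(j+\alpha)^{it}-\frac{n^{1+it}}{1+it}\right|\le\varepsilon n\qquad\text{for all }|t|\le e^{\gamma n}.$$

*In particular, for almost every $\alpha$ the sum is $o(n)$ whenever $t\to\infty$ and $n/\log t\to\infty$.*

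By the proof of Theorem 2, this range cannot be enlarged for any $\alpha$. The Vinogradov–Korobov method (see FORD [7]) works for every $\alpha$, but gives cancellation only when $\log t=o((\log n)^{3/2})$. We know of no earlier improvement of that range for almost all $\alpha$. Zero-free regions of $L$-functions, such as the half-plane announced in [12], apply to rational $\alpha$. They cannot yield the range of Theorem 3 for $\alpha=1$, because that sum can have order $n$ when $n$ is any fixed power of $\log t$. See DONG, WANG and ZHANG [6], and GRANVILLE and SOUNDARARAJAN [9] for the case of characters.

Theorem 1 is a statement of metric Diophantine approximation on a curve whose ambient dimension $n$ grows. The theorem of KLEINBOCK and MARGULIS [10], the tangency bounds of ZAHL [13] and the projection theorem of GAN, GUO and WANG [8] all keep the dimension, or the order of tangency, fixed. Our main step, Lemmas 3 and 4, is a tangency bound in which the order is unbounded. It reduces the problem to a fixed dimension, where [8] applies. The induction in Lemma 3 is modelled on the classical iteration behind Vinogradov's mean value theorem. Lemma 1 adapts an idea of BORWEIN, ERDÉLYI and KÓS [3], and the count (10) is an encoding argument of the kind introduced by ALWEISS, LOVETT, WU and ZHANG [1].

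Some condition on $F$ is needed, since a systematic sample from the uniform distribution has $|C_n(2\pi n)|=1$. We do not claim that admissibility is the weakest such condition. The proof gives a very small $\gamma$, and it leaves almost sure convergence for general non-sequential designs undecided.

### Proofs

We write $\lg$ for the logarithm to base 2, and $|\cdot|$ for cardinality or Lebesgue measure. Letters introduced inside a proof are local to it. After reflecting the distribution and the design if necessary, $Q$ itself satisfies (A) and (B).

**Theorem 1.** Everything rests on the following statement about $O(\log T)$ points.

**Proposition.** *Let $0<\delta<1/10$ and $c>0$. There is an $A$ such that for every large $T$ some positive integer $N\le A\log T$ has this property. If $x_1,\dots,x_N\in[0,\delta]$ are at least $c/N$ apart, then the set $E$ of those $x\in[\delta,1-3\delta]$ for which*

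$$\sup_{T\le t\le2T}\Big|\sum_{j=1}^Ne^{itQ(x+x_j)}\Big|>\delta N$$

*has measure at most $(\log T)^{-4}$.*

We first deduce the theorem. Let $1/\delta$ be an integer, $c=c_0\delta/4$ and $\gamma=\delta^2/A$. The variation of $e^{itQ}$ on $[\delta,1-\delta]$ is $O(|t|)$. Hence integration by parts and the regularity of the design give $\Delta_n(n^{c_0/2})\le5\delta$ for large $n$. For larger $|t|$ we have $|C(t)|\le\delta$, because $F$ is absolutely continuous.

Let $T$ be a power of 2 between $n^{c_0/2}/2$ and $e^{\gamma n}$, so that $N\le\delta^2n$. Cut the circle into arcs of length $\delta$. Each contains between $\delta n/2$ and $2\delta n$ design points. Discard fewer than $N$ of them to leave a multiple $mN$, and split these into $m$ groups by taking every $m$th point. The points of a group are at least $c/N$ apart.

If $w$ is the left endpoint of the arc, then $x=\{U+w\}$ is uniformly distributed. At most five arcs have $x\notin[\delta,1-3\delta]$. Let $Y$ be the proportion of all points that belong to a group whose set $E$ contains its $x$. Then $\sup_{T\le t\le2T}|C_n(t)|\le12\delta+Y$, and the mean of $Y$ is at most $(\log T)^{-4}$. Markov's inequality, summed over $T$, gives

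$$P\{\Delta_n(e^{\gamma n})>14\delta\}=O((\log n)^{-3}),$$

and (1) follows.

For a sequential design, apply the Borel–Cantelli lemma along $n_k=\lceil(1+\varepsilon)^k\rceil$. If $n_k\le n<n_{k+1}$ and $k$ is large, then $\sup_t|C_n(t)-C_{n_k}(t)|\le3\varepsilon$ and $T_n\le e^{\gamma n_k}$. This proves the theorem.

The Proposition needs five lemmas. The first is the only place where (A) and (B) are used. Fix $\beta$ with $\pi/(2\theta)<\beta<3/5$.

**Lemma 1.** *Let $N$ be large, let $x_1,\dots,x_N\in[0,\delta]$ be at least $c/N$ apart, and let $\varphi(x)=\sum\epsilon_jQ(x+x_j)$, with $\epsilon_j\in\{0,\pm1\}$ not all zero. For each $x\in[\delta,1-3\delta]$ there is an $l\le N^\beta$ such that $|\varphi^{(l)}(x)|\ge2^{-N^\beta}$.*

*Proof.* Let $x_*$ be the least $x_j$ with $\epsilon_j\ne0$, and put $\psi(w)=\varphi(w-x_*)$. For a small fixed $\eta$, the function $\psi$ extends holomorphically to

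$$\mathcal D=\{w\ne0:\ |\arg w|<\theta,\ |\operatorname{Im}w|<3\eta,\ \operatorname{Re}w<1-3\delta/2\}.$$

There $w^\kappa\psi(w)=O(N)$, since $|w+v|\ge|w|\sin\theta$ for $v\ge0$.

Let $f=|Q^{(m)}|$ be the function in (B), and let $y=\sigma/N$. By Potter's bounds ([2], Theorem 1.5.6), for some $a>1$ the terms of $\psi^{(m)}(y)$ other than the first have total modulus at most

$$2f(y)\sum_{j\ge1}(\sigma/(cj))^a+O(N).$$

Since $f(y)/N\to\infty$, a small fixed $\sigma$ gives $|\psi^{(m)}(y)|\ge1$. By Cauchy's estimate, some $w_0$ with $|w_0-y|\le y/2$ has $|w_0^\kappa\psi(w_0)|\ge N^{-O(1)}$.

Let $K$ be the closed disc of radius $\eta$ about $x+x_*$, and let $\omega$ be its harmonic measure in $\mathcal D\setminus K$. The map $w\mapsto w^{\pi/(2\theta)}$ sends $\mathcal D\cap\{|w|<\eta\}$ onto a half-disc. Harnack's inequality in an inscribed disc touching the origin gives $\omega(w_0)\gg N^{-\pi/(2\theta)}$, uniformly in $x+x_*$. The two-constants theorem therefore yields

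$$\max_K|\psi|\ge\exp(-O(N^{\pi/(2\theta)}\log N)).$$

On the concentric disc of radius $2\eta$ we have $\psi=O(N)$, so $|\varphi^{(l)}(x)|\eta^l/l!=O(N2^{-l})$. The terms with $l>N^\beta$ of the Taylor series are thus negligible on $K$, and the lemma follows. ∎

The next lemma is a confluent Vandermonde estimate.

**Lemma 2.** *Let $a,a_1,\dots,a_p\in[0,1]$ be at least $\sigma$ apart, and let $w,D$ be positive integers with $pw\le D$. For $k=1,\dots,p$ let $P_k$ be a linear combination of the powers $(x-a_k)^l$, $D-w<l\le D$. Then*

$$\max_{k,l}|P_k^{(l)}(a_k)|\le(8D/\sigma)^D\max_{l<pw}\Big|\sum_kP_k^{(l)}(a)\Big|.$$

*Proof.* Put $z_k=a-a_k$ and

$$\mathcal L(G)=\sum_k\sum_{j<w}P_k^{(D-j)}(a_k)G^{(j)}(z_k).$$

By Taylor's formula, $\mathcal L(z^{D-l})=(D-l)!\sum_kP_k^{(l)}(a)$.

Fix $k$ and $j<w$, and let $\Pi(z)=z^{D-pw+1}\prod_{k'\ne k}(z-z_{k'})^w$. Let $G$ be $\Pi$ times the Taylor polynomial of degree $w-1$, at $z_k$, of $(z-z_k)^j/(j!\,\Pi(z))$. Then $\mathcal L(G)=P_k^{(D-j)}(a_k)$, and $G$ is a combination of the powers $z^{D-l}$, $l<pw$. Cauchy's estimate on $|z-z_k|=\sigma/2$ bounds the Taylor coefficients by $(2/\sigma)^D$. So the moduli of the coefficients of $G$ sum to at most $w(4/\sigma)^D$. Finally, $wD!\le(2D)^D$. ∎

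For a real polynomial $\varphi$ and real $b,\tau$, define

$$\|\varphi\|_{b,\tau}=\max_{l\ge0}2^{-l\tau}|\varphi^{(l)}(b)|.$$

If $\varphi\ne0$, let $\nu_b(\tau)$ be the largest $l$ attaining the maximum. It is non-increasing in $\tau$, and

$$\lg\|\varphi\|_{b,\tau}-\lg\|\varphi\|_{b,\tau'}=\int_\tau^{\tau'}\nu_b(v)\,dv.\tag{2}$$

By Taylor's formula,

$$\|\varphi\|_{a,\tau}\le e\|\varphi\|_{b,\tau}\quad\text{if }|a-b|\le2^{-\tau}.\tag{3}$$

Let $\Omega$ be a finite indexed family of real polynomials, called *vertices*. A *system of type $(r,S)$* assigns measurably to each $b\in[0,1)$ a set of disjoint pairs $\{Z,Z'\}$ of vertices, the *edges located at $b$*. For each such edge, $\varphi=Z-Z'$ must satisfy

$$1\le\|\varphi\|_{b,0}<2,\qquad r\le\nu_b(\tau)\le2r\quad(0\le\tau\le S).$$

The *mass* of the system is the integral over $b$ of the number of edges, and its *density* is the mass divided by $|\Omega|$. A dyadic subinterval of $[0,1)$ of length $2^{-\tau}$ has *level* $\tau$. Put $J=2^{100}$ and $\Gamma=J^2/2^{16}=2^{184}$.

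**Lemma 3.** *Let $r,S$ be powers of 2, let $d\ge0$ be an integer, and let $g\ge0$. Suppose that*

$$r\ge J^d,\qquad S\ge J^3(16J)^dG,\qquad\text{where }G=g+J^3(d+1)\lg(2rS).$$

*Then every system of type $(r,S)$ and density at least $2^{-g}$ has a non-empty subsystem with the following property. From each vertex lying on an edge, paths of at most $J^{3d}$ edges of the subsystem reach at least $2^{\Gamma^dS/4}$ vertices that are pairwise at least $2^{-3rS}$ apart in the norm $\|\cdot\|_{0,0}$.*

*Proof.* Let $d=0$. Repeatedly delete all edges at any vertex whose edge locations form a set of measure less than $2^{-g-1}$. At least half of the mass survives. A vertex $Z$ on a surviving edge has partners $Z+\varphi_b$ for all $b$ in a set $Y$ of measure at least $2^{-g-3}$, contained in an interval of length $1/4$.

Fix $b\in Y$ and let $\nu=\nu_b(0)$ refer to $\varphi_b$. On that interval $|\varphi_b^{(\nu)}|\ge2-e^{1/4}>1/2$. Hence the part of it where $|\varphi_b|\le\eta$ has measure $m\le2\nu(2\eta)^{1/\nu}$, as one sees by taking the $\nu$th divided difference at $\nu+1$ points of that part spaced at least $m/\nu$ apart.

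If $b'\in Y$ and $\|\varphi_b-\varphi_{b'}\|_{0,0}<2^{-3rS}$, then (2) and (3) give $|\varphi_b(b')|\le5\cdot2^{-rS}$. Such $b'$ therefore have measure at most $40r2^{-S/2}$. A maximal separated set of partners of $Z$ thus has at least $2^{S/2-g-3}/(40r)\ge2^{S/4}$ members.

Now let $d\ge1$, assume the lemma for $d-1$, and put

$$q=\frac rJ,\quad\lambda=\frac S{16J},\quad\lambda'=\frac\lambda8,\quad h=\frac S{J^2},\quad p=\frac J{512},$$

$$\zeta=2^{-g}(2rS)^{-J^3},\quad\sigma=\frac\zeta J,\quad\Lambda=J^{3(d-1)},\quad\Phi=\frac{\Gamma^{d-1}\lambda}4.$$

Both $\lambda$ and $\lambda'$ are multiples of $h$. The hypotheses give $\lambda\ge J^3G$ and $\lg(1/\sigma)\le2G$, whence

$$rh=16q\lambda,\quad2^{-h}\le\sigma,\quad(24r/\sigma)^{3r}\le2^{q\lambda},\quad100J^{3d}\le2^{q\lambda}.\tag{4}$$

They also show that the case $d-1$ applies to systems of type $(q,\lambda)$ and density at least $\zeta$.

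(i) *A common profile.* We use only the levels $0,h,2h,\dots,S$. Classify the edges by the values of $\nu_b(\tau)$ and $\lfloor\lg\|\varphi\|_{b,\tau}\rfloor$ at these levels. There are at most $(2rS)^{2J^2+2}$ classes, so one has density greater than $2(J^2+1)\zeta$. Keep only this class. For its edges,

$$\nu_b(\tau)=\nu(\tau),\qquad A_\tau\le\|\varphi\|_{b,\tau}<2A_\tau,$$

with common values $\nu(\tau)$ and $A_\tau\ge2^{-2rS}$.

Call a level $\tau\in[\lambda,S-2\lambda]$ *good* if $\nu(\tau-\lambda)-\nu(\tau+2\lambda)\le q$. These differences sum to at most $3\lambda r/h=3Jr/16$, so at least $J^2/2$ levels are good. For a good $\tau$ put $\rho=\nu(\tau+2\lambda)-q$. Every edge then satisfies

$$\rho+q\le\nu_b\le\rho+2q\quad\text{on }[\tau-\lambda,\tau+2\lambda].\tag{5}$$

(ii) *Pruning.* Call a pair $(Z,I)$, with $I$ a dyadic interval of one of our levels, *active* if $Z$ lies on an edge located in $I$. Call an active pair *thin* if these locations have measure less than $\zeta|I|$.

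Suppose $I$ has level $\tau'=\tau+\lambda'$, with $\tau$ good, and left endpoint $a$. Call an active pair $(Z,I)$ *rich* if paths of at most $\Lambda$ edges located in $I$ lead from $Z$ to at least $2^\Phi$ vertices that are pairwise at least $2^{-4q\lambda}A_\tau$ apart in $\|\cdot\|_{a,\tau}$. Otherwise call it *poor*.

As long as there is a thin or a poor pair $(Z,I)$, delete the edges at $Z$ located in $I$. The process is finite, and the thin pairs cost mass at most $(J^2+1)\zeta|\Omega|$.

We claim that the poor pairs with a given $I$ cost less than $\zeta|\Omega||I|$. Suppose not, and replace each vertex $Z$ by the polynomial

$$y\mapsto A_{\tau'}^{-1}2^{-\rho\tau'}Z^{(\rho)}(a+2^{-\tau'}y).$$

By (5), the edges deleted for these pairs become a system of type $(q,\lambda)$ and density at least $\zeta$. Take the subsystem provided by the induction hypothesis. If two transformed vertices are at least $2^{-3q\lambda}$ apart, then the original difference $\chi$ has $2^{-l\tau'}|\chi^{(l)}(a)|\ge2^{-3q\lambda}A_{\tau'}$ for some $l\ge\rho$. By (2) and (5), $A_{\tau'}\ge2^{-1-(\rho+2q)\lambda'}A_\tau$. Hence

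$$\|\chi\|_{a,\tau}\ge2^{-3q\lambda-2q\lambda'-1}A_\tau\ge2^{-4q\lambda}A_\tau.$$

Consider the first deletion that removed an edge of this subsystem. Just before it, the whole subsystem was present, so the pair responsible was rich. This contradiction proves the claim.

The total cost is therefore at most $2(J^2+1)\zeta|\Omega|$. A non-empty system remains, with no thin and no poor pairs. We show that it has the required property.

(iii) *Branching at a good level.* Let $(Z,I)$ be active, with $I$ of good level $\tau$. In this step we rescale the variable and the polynomials so that $I=[0,1)$, $\tau=0$ and $A_\tau=1$.

We construct sequences $Z=Z_0,Z_1,\dots,Z_p$, together with common intervals $I_1,\dots,I_p$ of level $\lambda'$ and left endpoints $a_1,\dots,a_p$. Suppose the sequences are built up to $Z_{k-1}$. The pair $(Z_{k-1},I)$ is active and not thin, and $4p\sigma<\zeta$. So $Z_{k-1}$ has an edge located more than $2\sigma$ away from $a_1,\dots,a_{k-1}$. Assign to the sequence the interval of level $\lambda'$ containing this location. Let $I_k$ be the interval assigned most often, and keep only its sequences. Extend each of them by the at least $2^\Phi$ vertices $Z_k$ given by the richness of $(Z_{k-1},I_k)$.

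After $p$ stages, select in the same way a common interval $I'$ of level $h$, with left endpoint $a$, such that $(Z_p,I')$ is active. The points $a,a_1,\dots,a_p$ are at least $\sigma$ apart. Since $\Phi\ge2\lambda'\ge2h$, the number of sequences left is at least

$$2^{p(\Phi-\lambda')-h}\ge2^{p\Phi/4}.$$

Take two of them and write

$$\chi=Z_p-Z_p'=\sum_{k=1}^p\chi_k,\qquad\chi_k=(Z_k-Z_{k-1})-(Z_k'-Z_{k-1}').$$

At the first $k$ where they differ, $\|\chi_k\|_{a_k,0}\ge2^{-4q\lambda}$.

Each $\chi_k$ is a sum of at most $2\Lambda$ edge differences $\varphi$ located in $I_k$. By (2) and (5), these satisfy

$$\|\varphi\|_{b,\lambda'}\le2^{1-(\rho+q)\lambda'},\qquad\|\varphi\|_{b,-\lambda'}\le2^{1+(\rho+2q)\lambda'}.$$

Using (3), we obtain

$$|\chi_k^{(l)}(a_k)|\le12\Lambda2^{-8q\lambda}\quad\text{unless }\rho-64q<l\le\rho+66q.$$

Apply Lemma 2 to the parts of the Taylor expansions of the $\chi_k$ in this band of orders. Here $D=\rho+66q\in[r,3r]$ and $w=130q$, so that $pw<r/2$. Bounding the other parts by (3), and using (4), we find an $l<r/2$ with

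$$|\chi^{(l)}(a)|\ge2^{-5q\lambda}-12ep\Lambda2^{-8q\lambda}\ge2^{-6q\lambda}.$$

Consequently $\|\chi\|_{a,h}\ge2^{-6q\lambda-rh/2}=2^{-14q\lambda}$.

An edge located in $I'$, on the other hand, has $\|\varphi\|_{a,h}\le2e2^{-rh}\le6\cdot2^{-16q\lambda}$. Continue from $Z_p$ and from $Z_p'$ along any paths of at most $J^{3d}$ such edges. By (4), the endpoints remain at least $2^{-15q\lambda}$ apart in $\|\cdot\|_{a,h}$. After undoing the rescaling, (3) shows that their distance in $\|\cdot\|_{0,0}$ is at least

$$e^{-1}2^{-15q\lambda}A_\tau\ge2^{-3rS}.$$

(iv) *All levels together.* Let $m(\tau)$ be the number of good levels not less than $\tau$. We claim that for each active $(Z,I)$ of level $\tau$, paths of at most $m(\tau)p\Lambda\le J^{3d}$ edges located in $I$ lead from $Z$ to at least $2^{m(\tau)p\Phi/4}$ vertices with the required separation.

This follows by downward induction on $\tau$. At a level that is not good, pass to any active subinterval of the next level. At a good level, use (iii) and apply the claim to each pair $(Z_p,I')$. Finally,

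$$m(0)p\Phi/4\ge J^3\Phi/2^{12}=\Gamma^dS/4.\qquad∎$$

**Lemma 4.** *For every $B$ there is a positive integer $R$ such that the following holds for all large $s$. Let $\Omega$ be a family of at most $2^{Bs}$ real polynomials. Suppose that for all distinct members $Z,Z'$ and all $b\in[0,1)$,*

$$\|Z-Z'\|_{b,-1}\le1,\qquad\|Z-Z'\|_{b,0}\ge2^{-s^{3/5}}.\tag{6}$$

*If $Z\in\Omega$ and $b\in[0,1)$ are chosen independently and uniformly, then with probability at least $1-s^{-10}$ there is no $Z'\ne Z$ with $\|Z-Z'\|_{b,s/R}\le2^{-s}$.*

*Proof.* Let $R\ge64$ be a power of 2, and suppose that the conclusion fails. For each $b$, join two members when they satisfy the last inequality. Partition the non-isolated vertices of this graph into stars with at least two vertices, and pair off the vertices within each star as far as possible. This produces disjoint pairs, of total mass at least $s^{-10}|\Omega|/3$, whose differences satisfy $\|\varphi\|_{b,s/R}\le2^{1-s}$.

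For such a pair, (2) and (6) give $\nu_b(0)\le s^{3/5}$ and $\int_0^{s/R}\nu_b\ge3s/4$. The values $\nu_b<R/2$ contribute at most $s/2$, and $\sum_{j\ge5}j^{-2}<1/4$. Hence for some $r=2^j\in[R/2,s^{3/5}]$, the values $\nu_b\in[r,2r)$ contribute at least $s/j^2$.

Let $S$ be the power of 2 in $(s/(8rj^2),\,s/(4rj^2)]$. Then $r\le\nu_b\le2r$ on an interval $[\tau_0,\tau_0+S]\subset[0,s/R]$ with integral $\tau_0$. There are at most $s^4$ possibilities for the triple $(j,\tau_0,\lfloor\lg\|\varphi\|_{b,\tau_0}\rfloor)$. Keep the triple of largest mass, then the interval of level $\tau_0$ of largest mass, and rescale. The result is a system of type $(r,S)$ and density at least $s^{-15}$.

Take $d=\lfloor j/160\rfloor$. Then $J^d\le r$, $(16J)^d\le r^{0.65}$ and $G=O(\lg^2s)$, whereas

$$Sr^{-0.65}\ge s^{0.01}/(8j^2).$$

So Lemma 3 applies for large $s$, and gives

$$Bs\ge\Gamma^dS/4\ge2^{-189}r^{0.15}s/j^2.$$

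Since $r=2^j\ge R/2$, this is false when $R$ is large in terms of $B$. ∎

For a fixed $M\ge2$, put $\xi(y)=(1,y,y^2/2!,\dots,y^M/M!)$, and write $\hat\mu(\omega)=\int e^{i\langle\omega,v\rangle}d\mu(v)$.

We shall use Theorem 2.1 of GAN, GUO and WANG [8], with $m=2$ and $\alpha=1.95$. For each $y_0\in[0,1]\cap T^{-1}\mathbf Z$, tile the plane spanned by $\xi(y_0)$ and $\xi'(y_0)$ with squares of side $1/T$. Call the inverse image of a square under orthogonal projection a *slab*. The theorem states the following.

*Let $\eta>0$, and let $\mu\ne0$ be a finite measure on the unit ball of $\mathbf R^{M+1}$ that gives mass at most $K\varrho^{1.95}$ to every ball of radius $\varrho>0$. If each point of its support lies in at least $T^{1-\eta}$ slabs of a family $\mathcal W$, then*

$$|\mathcal W|\gg_{\eta,M}K^{-1}\mu(\mathbf R^{M+1})\,T^{2.95-O_M(\sqrt\eta)}.\tag{7}$$

**Lemma 5.** *For every $M\ge2$ there is an $\eta>0$ such that the following holds for all large $T$. Let $\mu$ be a measure of mass at most 1 on the ball $|v|\le1/2$ of $\mathbf R^{M+1}$. If every set of diameter at most $T^{-1/50}$ has mass at most $T^{-2}$, then*

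$$\int_0^1\sup_{T\le t\le2T}|\hat\mu(t\xi(y))|\,dy\le T^{-\eta}.$$

*Proof.* Suppose that the inequality fails. Convolve $\mu$ with the uniform distribution on the ball of radius $1/(10T)$ about the origin. This at most halves the integrand. It also makes $K\ll T^{1/25}$ permissible in (7), as is checked separately for $\varrho<1/T$, for $1/T\le\varrho\le T^{-1/50}/4$, and for larger $\varrho$.

There is now a set $Y$ with $|Y|\gg T^{-\eta}$ on which $|\hat\mu(t(y)\xi(y))|\gg T^{-\eta}$ for some $t(y)\in[T,2T]$. Cut $[0,1]$ into $\lceil T^{2/3}\rceil$ equal intervals. Those in which $Y$ has relative measure at least $|Y|/2$ contain together $\gg T^{1-\eta}$ points $y_0\in T^{-1}\mathbf Z$.

Fix such a $y_0$. In its interval choose $\gg T^{1/3-\eta}$ points $y\in Y$, at least $2/T$ apart, and put

$$\omega_y=t(y)\xi(y_0)+t(y)(y-y_0)\xi'(y_0).$$

For two different points $y$, one of the two coefficients differs by at least 1. Thus the $\omega_y$ are $\gg1$ apart. They have length $O(T)$, and $\omega_y-t(y)\xi(y)=O(T^{-1/3})$. Therefore $|\hat\mu(\omega_y)|\gg T^{-\eta}$ if $\eta$ is small.

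Call a slab *heavy* if its mass exceeds $T^{-11/6}$. Remove the heavy slabs belonging to $y_0$, and let $\mu'$ be the projection of the rest of $\mu$ onto the plane. Smoothing $\mu'$ over a disc whose radius is a small multiple of $1/T$ at most halves each $|\hat\mu'(\omega_y)|$. It produces a boundedly supported density of size $O(T^{1/6})$ and integral at most 1. Bessel's inequality for separated frequencies now gives

$$\sum_y|\hat\mu'(\omega_y)|^2\ll T^{1/6}.$$

So $|\hat\mu'(\omega_y)|\ll T^{-1/12+\eta/2}$ for some $y$. For small $\eta$, the heavy slabs belonging to $y_0$ must therefore carry mass $\gg T^{-\eta}$.

A point lies in at most $T+1$ slabs, and the $\mu$-integral of the number of heavy slabs containing it is $\gg T^{1-2\eta}$. Hence there is a compact set of mass $\gg T^{-2\eta}$ whose points each lie in at least $T^{1-3\eta}$ heavy slabs. Applied to the restriction of $\mu$ to this set, (7) shows that there are $\gg T^{2.91-O(\sqrt\eta)}$ heavy slabs. But there are only $O(T^{17/6})$ of them. This is a contradiction for small $\eta$. ∎

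*Proof of the Proposition.* We choose the constants in the following order. Let $H=\lceil2^{12}\delta^{-4}\rceil$. Take $R$ from Lemma 4 with $B=1300H$, and $\eta$ from Lemma 5 with $M=300R$. Choose an integer $L\ge16$ with $130\lg(8/\delta^2)\le\eta\lg L$.

Given a large $T$, let $s$ be the least multiple of $R$ with $2^{100s}\ge T$, and let $k$ be the least even integer with $k\lg L\ge1200s$. Put $N=LHk=O(\log T)$ and $T'=s^2T$. Then

$$L^{Hk}\le2^{Bs},\qquad2^kL^{-k/2}\le T'^{-2},\qquad(\delta^2/8)^k\ge T^{-\eta/4}.\tag{8}$$

It suffices to show that $E$ has relative measure $O(s^{-10})$ in each interval $[x_0,x_0+s^{-2})\subset[\delta,1-3\delta]$.

Let $s^2p_j(b)$ be the Taylor polynomial of degree $s$, at $b=0$, of $Q(x_0+x_j+s^{-2}b)$. Its $l$th coefficient is $O((A_1/s^2)^l)$ for a constant $A_1$, so $\|p_j\|_{b,-1}=O(s^{-2})$ for $b\in[0,1]$. The truncation error and its derivatives of order at most $N^\beta$ are $O(s^{-s})$ on $[0,1]$.

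Divide the indices $1,\dots,N$ into $Hk$ blocks of size $L$. A *word* $W$ is a choice of one index from each block. The polynomials $Z_W=\sum_{j\in W}p_j$ satisfy (6). The first inequality holds because $N=O(s)$. The second follows from Lemma 1, since

$$\|Z_W-Z_{W'}\|_{b,0}\ge s^{-2}(2s^2)^{-N^\beta}-O(Ns^{-s})\ge2^{-s^{3/5}}.$$

Let $I$ be a dyadic interval of level $s/R$, with left endpoint $a$. Put $v_j=(p_j^{(l)}(a)|I|^l)_{l=0}^M$, and write $v_W=\sum_{j\in W}v_j$ for any set $W$ of indices. These vectors have length $O(1/s)$. Since $|I|^M\le T^{-3}$,

$$Q(x_0+x_j+s^{-2}(a+|I|y))=s^2\langle v_j,\xi(y)\rangle+O(T^{-3}),\qquad0\le y\le1.\tag{9}$$

Call a word $W$ *isolated* if $|v_W-v_{W'}|>T'^{-1/50}$ for every other word $W'$. If $W$ is not isolated, then by (3) some $W'\ne W$ has $\|Z_W-Z_{W'}\|_{b,s/R}\le2^{-s}$ for all $b\in I$. By Lemma 4, the intervals $I$ for which fewer than half of the words are isolated have total length at most $2s^{-10}$. Fix any other $I$.

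A *short word* is a choice of $k$ blocks, called its support, and of one index from each of them. Call it *exceptional* if it shares fewer than $k/2$ indices with every isolated word. We claim that the proportion $\pi_0$ of exceptional short words satisfies

$$\pi_0\le2\cdot2^kH^{-k/2}\le\tfrac12(\delta^2/8)^k.\tag{10}$$

Map each pair consisting of an exceptional short word $Y$ and an isolated word $W$ to the word $V$ obtained by overwriting $W$ with $Y$. For each $V$ in the image, fix one exceptional $Y_V\subset V$. If $(Y,W)$ is mapped to $V$, then $Y_V$ agrees with $W$ outside the support of $Y$. Hence the supports of $Y$ and $Y_V$ share at least $k/2$ blocks. This leaves at most $2^kH^{-k/2}\binom{Hk}k$ supports for $Y$. The support and $V$ determine $Y$, and leave at most $L^k$ choices for $W$. Thus

$$\pi_0\binom{Hk}kL^k\cdot\tfrac12L^{Hk}\le L^{Hk}\cdot2^kH^{-k/2}\binom{Hk}kL^k,$$

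which proves (10).

For a set $D$ of $k$ blocks, let $\mu_D$ put mass $L^{-k}$ at $v_Y$ for each non-exceptional short word $Y$ with support $D$. We check that $\mu_D$ satisfies the hypothesis of Lemma 5, with $T'$ in place of $T$.

Classify these $Y$ by a set of $k/2$ blocks on which $Y$ agrees with an isolated word, and by the indices of $Y$ in its other blocks. There are at most $2^kL^{k/2}$ classes. Let $Y\ne Y'$ be in the same class, and let $W$ be the isolated word attached to $Y$. Overwriting $W$ with $Y'$ on the $k/2$ chosen blocks gives a word $W'\ne W$ with $v_W-v_{W'}=v_Y-v_{Y'}$. So $|v_Y-v_{Y'}|>T'^{-1/50}$. A set of diameter at most $T'^{-1/50}$ therefore has mass at most $2^kL^{-k/2}\le T'^{-2}$, as required.

Now suppose that $x_0+s^{-2}(a+|I|y)\in E$. For some $t\in[T,2T]$, at least a proportion $\delta/2$ of the blocks have an average of $e^{itQ}$ of modulus at least $\delta/2$. By (9), the corresponding averages of $e^{is^2t\langle v_j,\xi(y)\rangle}$ have modulus at least $\delta/3$.

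A uniformly chosen $D$ consists of such blocks with probability at least $(\delta/2-1/H)^k\ge(3\delta/8)^k$. The product of the latter averages over the blocks of $D$ differs from $\hat\mu_D(s^2t\xi(y))$ by at most the proportion of exceptional short words among those with support $D$. Averaging over $D$, and using (10) and (8), we get

$$\binom{Hk}k^{-1}\sum_D\sup_{T'\le t\le2T'}|\hat\mu_D(t\xi(y))|\ge\tfrac12(\delta^2/8)^k\ge\tfrac12T^{-\eta/4}.$$

By Lemma 5, such $y$ have measure at most $2T^{-3\eta/4}$. The relative measure of $E$ is thus at most $2s^{-10}+2T^{-3\eta/4}$. This proves the Proposition, and with it Theorem 1. ∎

**Theorem 2.** Let $T_n\ge e^{\gamma n}$ for infinitely many $n$, where $\gamma>0$. Choose $\eta>0$ so small that $k=\lceil\eta n\rceil$ satisfies $\binom{n+k}k\le e^{\gamma n/2}$ for large $n$. Put $2\varepsilon=e^{-\gamma/(2\eta)}$, and choose $K>0$ such that $|C(t)|\le\varepsilon$ for $|t|\ge K$.

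The function $C_n^k$ is the characteristic function of a distribution with at most $\binom{n+k}k$ atoms. The squares of their masses sum to at least $e^{-\gamma n/2}$. With $H=\lfloor e^{\gamma n}/K\rfloor$, the positivity of Fejér's kernel gives

$$\sum_{|j|<H}\Big(1-\frac{|j|}H\Big)|C_n(jK)|^{2k}\ge He^{-\gamma n/2}.$$

The weights sum to $H$, and the term $j=0$ equals 1. For large $n$, some $j$ with $0<j<H$ therefore has $|C_n(jK)|^{2k}\ge e^{-\gamma n}$. Then $|C_n(jK)|\ge2\varepsilon$, so $\Delta_n(e^{\gamma n})\ge\varepsilon$. ∎

**Theorem 3.** Take $Q(u)=\log u$ and $u_{nj}=j/n$, so that $C(t)=1/(1+it)$. The points $\{U+j/n\}$ are the points $(j+\alpha)/n$, $0\le j<n$, where $\alpha=\{nU\}$ is uniformly distributed. Write

$$R_n(t)=\sum_{j=0}^{n-1}(j+\alpha)^{it}-\int_0^nx^{it}\,dx.$$

By (1), for some $\gamma'>0$ and all large $n$, the set of $\alpha$ with $\sup_{|t|\le e^{\gamma'n}}|R_n(t)|>\varepsilon n/2$ has measure at most $(\log n)^{-2}$.

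We may assume $\varepsilon<1$. By the Borel–Cantelli lemma, almost every $\alpha$ lies in this set for only finitely many of the integers $n_k=\lceil(1+\varepsilon/5)^k\rceil$. Since $|R_n(t)-R_{n_k}(t)|\le2(n-n_k)$ for $n\ge n_k$, the theorem follows with $\gamma=\gamma'/2$. ∎
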